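# ON THE RELATIVE EFFICIENCY OF ESTIMATED OPTIMAL SOLUTIONS OF STOCHASTIC PROGRAMS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two asymptotically normal estimates of a $q$-dimensional parameter, with nonsingular covariance matrices $\Sigma_1$ and $\Sigma_2$, are substituted into a smooth stochastic program. The program satisfies the linear independence and strong second order conditions, and $k$ of its active inequalities have zero multipliers. We find the supremum, over all such programs, of the ratio of the first asymptotic mean square error of a component of the solution to the second. For $1\le k\le q$ it equals $(\kappa_1\cdots\kappa_{k-1}/\kappa_q^{k+1})^{1/2}$, where $\kappa_1\ge\dots\ge\kappa_q$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. An efficient estimate can therefore lose to an inefficient one by a factor exponential in $k$.

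When the constraints do not depend on the parameter, the regret behaves differently. A smaller covariance matrix never increases its limiting quantiles at levels $1/2$ and above. At each lower level, such a guarantee holds for all programs only if the two matrices are proportional.

## 1. INTRODUCTION

Consider the stochastic program

$$
\begin{aligned}
&\text{minimize } g_0(x,y)=E_{P_y}f(x,\xi),\qquad x\in R^n,\\
&\text{subject to } g_i(x,y)\ge0\ \ (1\le i\le m),\qquad g_i(x,y)=0\ \ (m<i\le m+p).
\end{aligned}
\qquad P(y)
$$

The true value $\eta\in R^q$ of the parameter $y$ is unknown. Two estimates based on $\nu$ observations are available, and

$$\sqrt\nu\,(y_j^\nu-\eta)\Rightarrow Z_j\sim N(0,\Sigma_j),\qquad j=1,2, \tag{1}$$

with positive definite $\Sigma_1,\Sigma_2$. We write $\Sigma_1\preceq\Sigma_2$ if $\Sigma_2-\Sigma_1$ is positive semidefinite. In that case the first estimate is regarded as the better one.

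Dupačová (1988) names consistency, normality and efficiency as properties that the solution of $P(y_j^\nu)$ might take over from the estimate. She then shows how normality is lost when strict complementarity fails. We ask what becomes of the comparison between two estimates. *Can the better estimate give the worse solution, and by exactly how much?*

Let $x(\eta)$ be a local solution of $P(\eta)$. The following conditions, which are A1, A2 and A5 in her paper, are assumed of every program below.

**C1 – Smoothness.** The functions $g_i$, $i\ge0$, are of class $C^2$ near $[x(\eta),\eta]$.

**C2 – Linear independence.** The $x$-gradients of the constraints active at $[x(\eta),\eta]$ are linearly independent.

Let $u_i$ be the multipliers at this point and put $L=g_0-\sum_i u_ig_i$. Let $C=\nabla^2_{xx}L$ and $B=\nabla^2_{xy}L$, with all derivatives taken at $[x(\eta),\eta]$. The index set $I_+$ consists of the equations and of the inequalities with $u_i>0$. The set $I_0$ consists of the active inequalities with $u_i=0$. We call these *weakly active* and put $k=|I_0|$.

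**C3 – Strong second order condition.** The matrix $C$ is positive definite on $\{d: d^T\nabla_xg_i=0,\ i\in I_+\}$.

**Assertion 1** (Robinson 1980, Jittorntrum 1984). For $y$ near $\eta$, the program $P(y)$ has exactly one local solution $x(y)$ near $x(\eta)$. This solution and its multipliers are Lipschitz in $y$, and

$$x(\eta+z)=x(\eta)+F(z)+o(|z|), \tag{2}$$

where $F(z)$ is the unique solution of

$$
\begin{aligned}
&\text{minimize } \tfrac12d^TCd+d^TBz\\
&\text{subject to } d^T\nabla_xg_i+z^T\nabla_yg_i=0\ \ (i\in I_+),\qquad d^T\nabla_xg_i+z^T\nabla_yg_i\ge0\ \ (i\in I_0).
\end{aligned}\tag{3}
$$

It follows that $\sqrt\nu\,(x(y_j^\nu)-x(\eta))\Rightarrow F(Z_j)$. For a fixed polyhedral feasible set, this limit is the mixture of conditioned normal laws found by Dupačová. We compare its moments for $j=1,2$:

$$M_j=E\,F(Z_j)F(Z_j)^T,\qquad V_j=\operatorname{Cov}F(Z_j). \tag{4}$$

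We shall also allow the true value to drift as $\eta+h/\sqrt\nu$. If the estimates, centered at this value, keep the limits (1), then by (2) the limiting error of the solution is $F(h+Z_j)-F(h)$.

For $k=0$ the map $F$ is linear, so $\Sigma_1\preceq\Sigma_2$ implies $M_1\preceq M_2$. The optimality theorems of Duchi and Ruan (2021) and of Davis, Drusvyatskiy and Jiang (2024) belong to this differentiable setting. So does the closest earlier comparison, by Elmachtoub, Lam, Zhang and Zhao (2023). They prove that, in a correctly specified model, substituting the maximum likelihood estimate gives a stochastically smaller limiting regret than the sample average approximation. Lam (2021) has related results on second order dominance.

For nondifferentiable functionals, Hirano and Porter (2012) show that regular estimators do not exist. Song (2014) and Fang (2014) study local minimax estimation. To our knowledge, the relative efficiency of two given estimates has not been determined in this setting.

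The ranking can indeed be reversed. Take $\eta=0$ and

$$\text{minimize } \tfrac12(x_1-y_2-y_1)^2+\tfrac12(x_2-y_2+3y_1)^2\quad\text{subject to } 0\le x_1\le x_2 .$$

Formula (14) below gives $x_1(y)=(y_2-|y_1|)_+$. Magnifying the error in $y_1$ can only move this component toward its true value $0$.

Let $\kappa_1\ge\dots\ge\kappa_q$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Sections 2 and 3 show that the exact supremum of the ratio of the mean square errors is

$$\Lambda_k=\frac1{\kappa_q}\prod_{1\le i<\min(k,q)}\Big(\frac{\kappa_i}{\kappa_q}\Big)^{1/2}, \tag{5}$$

where an empty product equals 1. When $\Sigma_1\preceq\Sigma_2$, they also give the exact constant for general convex losses with drift. Section 4 treats the regret for fixed constraints. Section 5 identifies the programs with weakly active nonnegativity constraints in which no coordinate suffers a reversal.

Section 4 uses the following result, in which $\Phi$ is the standard normal distribution function.

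**Assertion 2** (Ehrhard 1983). Let $Z$ be a nondegenerate normal vector in $R^q$, and let $A\ne R^q$ be a closed convex set with nonempty interior. Then $u\mapsto\Phi^{-1}(P\{Z+u\in A\})$ is finite and concave.

## 2. BOUNDS ON THE RELATIVE EFFICIENCY

We first isolate the nonlinear part of $F$. By C2, the feasible points of (3) can be parametrized as $d=Hz+N_1v+N_2s$. Here $s\in R^k_+$ is the vector of slacks, $v$ is free, and the columns of $(N_1,N_2)$ form a basis of the subspace in C3.

The objective is strictly convex in $(v,s)$, and the minimizing $v$ is linear in $(s,z)$. Eliminating it leaves the minimization of $\frac12s^T\tilde Cs-s^TAz$ over $s\ge0$, with $\tilde C$ positive definite and $A$ of size $k\times q$. Hence

$$F(z)=Rz+G(Az), \tag{6}$$

where $R$ is a matrix and $G$ is Lipschitz and positively homogeneous. Nothing else about $F$ is used in this section.

A linear change of the parameter preserves (6). We may therefore assume that

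$$\Sigma_1=I,\qquad \Sigma_2=\operatorname{diag}(\kappa_1,\dots,\kappa_q). \tag{7}$$

**A path of covariance matrices.** As is usual in Gaussian comparison arguments (Slepian 1962), we change the covariance continuously. Fix $a_1\ge\dots\ge a_q\ge a_{q+1}=0$. Put $S_t=\operatorname{diag}(e^{ta_i/2})$ for $0\le t\le1$, and let $\zeta\sim N(0,I)$. We consider three choices of a nonnegative random variable $Y_t$:

(i) $Y_t=[c^TF(S_t\zeta)]^2$, where $c\in R^n$;

(ii) $Y_t=[c^TF(S_t\zeta)-E\,c^TF(S_t\zeta)]^2$;

(iii) $Y_t=\ell(F(h+S_t\zeta)-F(h))$, where $\ell\ge0$ is convex and Lipschitz.

Put $v(t)=EY_t$. The laws of $S_t\zeta$ are mutually absolutely continuous, so $v$ is either identically zero or everywhere positive. Only the second case needs attention. Define

$$D(t)=\frac{E[Y_t(I-\zeta\zeta^T)]}{v(t)}.$$

Clearly $D(t)\preceq I$. Write $v(t)$ as an integral against the density of $S_t\zeta$ and differentiate this density. We obtain

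$$\frac{v'(t)}{v(t)}=-\frac12\sum_{i=1}^q a_iD_{ii}(t). \tag{8}$$

In case (ii), the derivative of the centering constant contributes nothing, because it multiplies a variable with mean zero.

Denote by $\operatorname{tr}_+D$ the sum of the positive eigenvalues of $D$. Suppose that $\operatorname{tr}_+D(t)\le r$ for all $t$, where $r\ge0$ is an integer. Then $\sum_{i\le j}D_{ii}(t)\le\min(j,r)$ for every $j$. Summation by parts gives

$$\sum_i a_iD_{ii}(t)\le\sum_{j=1}^q(a_j-a_{j+1})\min(j,r)=\sum_{i\le\min(r,q)}a_i .$$

Integrating (8), we get

$$v(0)\le\exp\Big(\frac12\sum_{i\le\min(r,q)}a_i\Big)\,v(1). \tag{9}$$

It remains to find $r$ in each case.

**Case (iii): $r=k$.** Let $e$ be a unit vector with $AS_te=0$, and fix the component of $\zeta$ orthogonal to $e$. By (6), $Y_t$ is then a convex function $\chi$ of the standard normal variable $\tau=e^T\zeta$.

Subtract from $\chi$ the affine function that agrees with it at $\pm1$. This leaves $E[\chi(\tau)(1-\tau^2)]$ unchanged and makes the integrand nonpositive. Thus $D(t)$ is negative semidefinite on a subspace of codimension at most $k$. It has at most $k$ positive eigenvalues, each at most 1, so $\operatorname{tr}_+D(t)\le k$.

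**Cases (i) and (ii): $r=k-1$.** We take $k\ge1$. This covers $k=0$ too, since a linear map has the form (6) with $k=1$, and $\Lambda_0=\Lambda_1$.

Fix $t$ and rescale $c$ so that $v(t)=1$. Appending unused independent coordinates to $\zeta$ only adds zero rows and columns to $D$. We may thus suppose that $\zeta$ has at least $k+1$ coordinates. By (6), after an orthogonal transformation,

$$Y_t=(\gamma(\zeta')+b\,\zeta_{k+1})^2,\qquad \zeta'=(\zeta_1,\dots,\zeta_k)^T,\qquad b\ge0 .$$

Here $\gamma=\gamma_0$ in case (i) and $\gamma=\gamma_0-E\gamma_0(\zeta')$ in case (ii), with $\gamma_0$ positively homogeneous of degree one. Put $\sigma=(E\gamma^2)^{1/2}$, so that $\sigma^2+b^2=1$.

If $\phi$ is positively homogeneous of degree $j$, polar coordinates give $E[\phi(\zeta')|\zeta'|^2]=(k+j)E\phi(\zeta')$. In both cases this implies

$$E[\gamma^2|\zeta'|^2]=(k+2)\sigma^2. \tag{10}$$

Indeed, in case (ii), with $\mu=E\gamma_0$, the left side equals

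$$(k+2)E\gamma_0^2-2(k+1)\mu^2+k\mu^2=(k+2)(E\gamma_0^2-\mu^2).$$

The matrix $D$ vanishes outside its leading block of order $k+1$, which is

$$
\begin{pmatrix}
\sigma^2I_k-E[\gamma^2\zeta'\zeta'^T] & -2b\,E[\gamma\zeta']\\
-2b\,E[\gamma\zeta']^T & -2b^2
\end{pmatrix}.
$$

By (10),

$$\operatorname{tr}D=k\sigma^2-(k+2)\sigma^2-2b^2=-2. \tag{11}$$

Let $w\in R^k$ and $\theta\in R$. By (10), $E[\gamma^2(w^T\zeta')^2]\le(k+2)\sigma^2|w|^2$. By the Cauchy–Schwarz inequality, $|E[\gamma\,w^T\zeta']|\le\sigma|w|$. The quadratic form of $-D$ at $(w,\theta)$ is therefore at most

$$
\begin{aligned}
(k+1)\sigma^2|w|^2+4b\sigma|w||\theta|+2b^2\theta^2
&\le[(k+1)\sigma^2+2b^2]\,|w|^2+2(\sigma^2+b^2)\theta^2\\
&\le(k+1)(|w|^2+\theta^2).
\end{aligned}
$$

Hence

$$\lambda_{\min}(D)\ge-(k+1). \tag{12}$$

If $D$ has at most $k-1$ positive eigenvalues, then $\operatorname{tr}_+D\le k-1$, since $D\preceq I$. Otherwise, by (11), the block has exactly $k$ positive eigenvalues and one negative eigenvalue. Then (11) and (12) give

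$$\operatorname{tr}_+D=-2-\lambda_{\min}(D)\le k-1 .$$

We now apply (9). In cases (i) and (ii), take $a_i=\log(\kappa_i/\kappa_q)$. Then $S_1\zeta$ has the law of $\kappa_q^{-1/2}Z_2$, and the homogeneity of $F$ produces the factor $1/\kappa_q$ in (5).

In case (iii), assume $\Sigma_1\preceq\Sigma_2$ and take $a_i=\log\kappa_i\ge0$. Every finite nonnegative convex function is an increasing limit of nonnegative convex Lipschitz functions, so monotone convergence removes the Lipschitz restriction. We have proved

**THEOREM 1** *Let C1–C3 hold, with $k$ weakly active constraints.*

*a) For arbitrary positive definite $\Sigma_1$ and $\Sigma_2$,*

$$M_1\preceq\Lambda_kM_2\qquad\text{and}\qquad V_1\preceq\Lambda_kV_2 .$$

*b) If $\Sigma_1\preceq\Sigma_2$, then for every convex $\ell:R^n\to[0,\infty)$ and every $h\in R^q$,*

$$E\,\ell(F(h+Z_1)-F(h))\le\Big(\prod_{i\le\min(k,q)}\kappa_i\Big)^{1/2}E\,\ell(F(h+Z_2)-F(h)).$$

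Neither constant depends on the number of variables or on the conditioning of the program.

## 3. THE EXTREMAL PROGRAMS

We show that both constants are exact for each given pair of covariance matrices. We keep (7) and put $\eta=0$. The constants are nondecreasing in $k$ and do not change beyond $k=q$, so it suffices to treat $k\le q$.

For $k=0$ and $k=1$, minimize $\frac12(x-y_q)^2$ over $R$ and over $R_+$, respectively. The ratio of the second moments and the ratio of the variances both equal $1/\kappa_q$.

For $2\le k\le q$, let $T$ be a $k\times q$ matrix and consider

$$\text{minimize } \tfrac12|x-Ty|^2\quad\text{subject to } 0\le x_1\le\dots\le x_k. \tag{13}$$

Up to a constant, the objective is $E\frac12|x-T\xi|^2$ for a vector $\xi$ with mean $y$ and fixed covariance. Conditions C1–C3 hold, all $k$ constraints are weakly active, and $F(z)=x(z)$.

Put $w=Ty$, and let a bar with subscript $j$ denote the average of the first $j$ coordinates. We need a case of the min–max formula of isotonic regression (Robertson, Wright and Dykstra 1988):

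$$x_1=\big(\min_{j\le k}\bar w_j\big)_+ . \tag{14}$$

To verify it, let $u_i\ge0$ be the multiplier of $x_i\ge x_{i-1}$, with $x_0=0$ and $u_{k+1}=0$. Summing the stationarity equations gives

$$j(\bar x_j-\bar w_j)=u_1-u_{j+1}.$$

At the last index $j$ with $x_j=x_1$ we have $u_{j+1}=0$, and hence $x_1\ge\bar w_j$. If $x_1>0$, then $u_1=0$, and hence $x_1\le\bar x_j\le\bar w_j$ for every $j$. These two facts prove (14).

The map from $w$ to its running averages is invertible. Given $N>0$, we can therefore choose $T$ so that

$$\bar w_j=y_q+Ny_j\quad(j<k),\qquad \bar w_k=y_q-N(y_1+\dots+y_{k-1}).$$

The first component of $F$ is then

$$F_1(z)=\big(z_q-\rho(Nz_1,\dots,Nz_{k-1})\big)_+,\qquad \rho(s)=\max\Big(-s_1,\dots,-s_{k-1},\sum_i s_i\Big).$$

The function $\rho$ is positively homogeneous and is positive away from the origin. Consequently

$$\int_{R^{k-1}}(\theta-\rho(s))_+^2\,ds=c_k\,\theta_+^{k+1},\qquad 0<c_k<\infty .$$

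Let $p_j$ be the density of the first $k-1$ coordinates of $Z_j$. These coordinates are independent of the last coordinate $Z_{jq}$. A change of variables and dominated convergence give, as $N\to\infty$,

$$N^{k-1}E F_1(Z_j)^2=E\int(Z_{jq}-\rho(s))_+^2\,p_j(s/N)\,ds\ \longrightarrow\ c_k\,p_j(0)\,E(Z_{jq})_+^{k+1}.$$

It follows that

$$\frac{EF_1(Z_1)^2}{EF_1(Z_2)^2}\longrightarrow(\kappa_1\cdots\kappa_{k-1})^{1/2}\,\kappa_q^{-(k+1)/2}=\Lambda_k. \tag{15}$$

The same change of variables gives $EF_1(Z_j)=O(N^{1-k})$. The squared means are thus negligible, and the ratio of the variances has the same limit.

The total mean square errors $\operatorname{tr}M_j$ can be made to behave in the same way. For fixed $N$, measure $x_2,\dots,x_k$ in units so large that their contribution to both traces is arbitrarily small.

We turn to Theorem 1 b). For $k=0$ its constant is 1 and is attained by a constant loss. For $1\le k\le q$, consider

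$$\text{minimize } \tfrac12\sum_{i=1}^k(x_i-y_i)^2+\tfrac12\Big(x_0-\sum_{i=1}^k(y_i-2x_i)\Big)^2\quad\text{subject to } x_1,\dots,x_k\ge0 .$$

Conditions C1–C3 hold, with $k$ weakly active constraints. The solution is $x_i=(y_i)_+$ for $i\ge1$, and $x_0=-\sum_{i\le k}|y_i|$. For $\ell(d)=(d_0)_+$,

$$\ell(F(h+z)-F(h))=\Big(\sum_{i\le k}|h_i|-\sum_{i\le k}|h_i+z_i|\Big)_+ .$$

Take $h=\varepsilon e_1$, where $e_1$ is the first coordinate vector. The right side is a nonzero function of $(z_1,\dots,z_k)$ whose support shrinks to the origin as $\varepsilon\downarrow0$. The ratio of its expectations therefore tends to the ratio of the two marginal densities at the origin, which is $(\kappa_1\cdots\kappa_k)^{1/2}$. This completes the proof of

**THEOREM 2** *Fix positive definite $\Sigma_1,\Sigma_2$. Consider all programs satisfying C1–C3 with at most $k$ weakly active constraints.*

*a) With suprema taken over these programs and over $c$, omitting zero denominators,*

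$$\sup\frac{c^TM_1c}{c^TM_2c}=\sup\frac{c^TV_1c}{c^TV_2c}=\sup\frac{\operatorname{tr}M_1}{\operatorname{tr}M_2}=\Lambda_k .$$

*In particular, for $1\le k\le q$, the inequality $M_1\preceq M_2$ holds for all these programs if and only if*

$$\kappa_1\kappa_2\cdots\kappa_{k-1}\le\kappa_q^{\,k+1}. \tag{16}$$

*b) If $\Sigma_1\preceq\Sigma_2$, the constant in Theorem 1 b) cannot be decreased.*

*Both statements remain true if only strictly convex quadratic programs with fixed linear constraints are admitted.*

For $k=1$, condition (16) is the usual order $\Sigma_1\preceq\Sigma_2$. For $k=2$ it reads $\kappa_1\le\kappa_q^3$. The first estimate must then be better in every direction, and its advantage must not be too uneven.

As an illustration, let the first estimate be a sample mean with independent coordinates. Let the second discard half of the observations in every coordinate but one. Then $\Lambda_k=2^{(k-1)/2}$ for $1\le k\le q$. With $k=q=11$, discarding the data can reduce the asymptotic mean square error of the solution by a factor arbitrarily close to 32.

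## 4. THE ASYMPTOTIC DISTRIBUTION OF THE REGRET

In this section the constraints do not depend on $y$. The solution $x(y)$ is then feasible for the true program, and its regret is $g_0(x(y),\eta)-g_0(x(\eta),\eta)$.

By continuity of the multipliers, the constraints in $I_+$ remain active for $y$ near $\eta$. The regret therefore equals $L(x(y),\eta)-L(x(\eta),\eta)$. Since $\nabla_xL=0$, Taylor's formula and (2) show that $\nu$ times the regret of $x(y_j^\nu)$ converges in distribution to $\psi(Z_j)$, where $\psi=\frac12F^TCF$.

The feasible set of (3) is now a fixed cone $K$. Optimality along the ray through $F(z)$ gives $F^TCF=-F^TBz$. Hence

$$\psi(z)=\max_{d\in K}\{-d^TBz-\tfrac12d^TCd\}, \tag{17}$$

and $\psi$ is convex. For $0<\alpha<1$, put

$$Q_j(\alpha)=\min\{t:P\{\psi(Z_j)\le t\}\ge\alpha\}.$$

**Levels $\alpha\ge1/2$.** Let $\Sigma_1\preceq\Sigma_2$, and write $Z_2=Z_1+U$ with $U$ centered normal and independent of $Z_1$. Jensen's inequality gives $E\psi(Z_1)\le E\psi(Z_2)$. To compare the quantiles, we show that every closed convex set $A$ satisfies

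$$P\{Z_2\in A\}\ge\tfrac12\quad\Longrightarrow\quad P\{Z_1\in A\}\ge P\{Z_2\in A\}. \tag{18}$$

For symmetric $A$, the conclusion holds unconditionally by Anderson (1955), but the sublevel sets of $\psi$ need not be symmetric. We use Assertion 2 instead, in the manner of Banaszczyk and Szarek (1997), who applied Ehrhard's inequality to central sections of convex sets of measure at least $1/2$.

We may assume that $A\ne R^q$ and that $A$ has an interior point. The function in Assertion 2 has an affine majorant $a+b^Tu$ that is exact at $u=0$. Thus $P\{Z_1\in A\}=\Phi(a)$, and

$$P\{Z_2\in A\}\le E\,\Phi(a+b^TU)=\Phi\Big(\frac{a}{\sqrt{1+b^T(\Sigma_2-\Sigma_1)b}}\Big).$$

If the left side is at least $1/2$, then $a\ge0$, and the right side is at most $\Phi(a)$. This proves (18). Taking $A=\{\psi\le Q_2(\alpha)\}$ gives $Q_1(\alpha)\le Q_2(\alpha)$ for $\alpha\ge1/2$.

Implication (18) also holds for singular covariance matrices. Restrict to the range of $\Sigma_2$, replace $\Sigma_1$ by $\Sigma_1+\varepsilon(\Sigma_2-\Sigma_1)$, and let $\varepsilon\downarrow0$. Since $A$ is closed, the lower bound on its probability passes to the weak limit.

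At any level, $\Sigma_1\preceq\Sigma_2$ is necessary for a comparison valid in all programs. Indeed, in the coordinates (7), unconstrained minimization of $\frac12(x-y_q)^2$ gives $Q_2(\alpha)=\kappa_qQ_1(\alpha)>0$.

**Levels $\alpha<1/2$.** If $\Sigma_2=\kappa\Sigma_1$, homogeneity gives $Q_2=\kappa Q_1$. Suppose instead that $\kappa_1>\kappa_q$. In the coordinates (7), take $\eta=0$, $\tau>0$ and

$$\text{minimize } \tfrac12(x_1-y_q+\tau y_1)^2+\tfrac12(x_2+y_q+\tau y_1)^2\quad\text{subject to } x\ge0 .$$

Here $k=2$, and $\psi(z)=0$ exactly when $|z_q|\le\tau z_1$. Consequently

$$P\{\psi(Z_1)=0\}=\frac{\arctan\tau}{\pi}<\frac{\arctan(\tau\sqrt{\kappa_1/\kappa_q})}{\pi}=P\{\psi(Z_2)=0\}.$$

Given $\alpha<1/2$, choose $\tau$ so that the last probability equals $\alpha$. Then $Q_2(\alpha)=0<Q_1(\alpha)$.

**Other quadratic losses.** Let $C$ be positive definite, and let $W\succeq0$ not be a multiple of $C$. Change the variables so that $C=I$. Then $W$ has orthonormal eigenvectors $v_1,v_2$ with eigenvalues $\lambda_1<\lambda_2$. In an orthonormal basis beginning with $(v_1\pm v_2)/\sqrt2$, we have $W_{12}<0$. Take $\eta=0\in R^2$ and

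$$\text{minimize } \tfrac12|x|^2-y_1x_1-y_2x_2+\sum_{i\ge3}x_i\quad\text{subject to } x\ge0 .$$

Then $F(z)=((z_1)_+,(z_2)_+,0,\dots,0)^T$. For the covariance matrix $\operatorname{diag}(1,s^2)$ with $s>0$,

$$E\,F^TWF=\tfrac12W_{11}+\frac{s}{\pi}W_{12}+\tfrac12s^2W_{22},$$

which is strictly decreasing for small $s$. Together, these arguments prove

**THEOREM 3** *Consider programs that satisfy C1–C3 and whose constraints do not depend on $y$.*

*a) Let $1/2\le\alpha<1$. Then $Q_1(\alpha)\le Q_2(\alpha)$ holds for all such programs if and only if $\Sigma_1\preceq\Sigma_2$.*

*b) Let $0<\alpha<1/2$. Then $Q_1(\alpha)\le Q_2(\alpha)$ holds for all such programs if and only if $\Sigma_2=\kappa\Sigma_1$ for some $\kappa\ge1$.*

*c) Fix a positive definite $C$ and a positive semidefinite $W$. The inequality $\operatorname{tr}WM_1\le\operatorname{tr}WM_2$ holds for all such programs with Hessian $C$, all $q$ and all $\Sigma_1\preceq\Sigma_2$ if and only if $W$ is a multiple of $C$.*

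*Programs with $k\le2$ suffice for each necessity statement.*

## 5. THE CASE OF NONNEGATIVITY CONSTRAINTS

Suppose that the constraints are $x\ge0$, that all of them are weakly active, and that $B$ has rank $n$. After a change of the parameter we have $B=(-I,0)$. Then $F(z)=X(w)$, where $w$ consists of the first $n$ coordinates of $z$, and $x=X(w)$ solves

$$x\ge0,\qquad v=Cx-w\ge0,\qquad x^Tv=0. \tag{19}$$

We determine when the mean square error of every coordinate respects the order of the covariance matrices.

Assume first that $C_{ij}\le0$ for all $i\ne j$. Then $X(w)$ is the least element of $\{x\ge0:Cx\ge w\}$; compare Cottle and Veinott (1972). To see this, take $x'$ in that set and put $d=(X(w)-x')_+$. By (19) and the signs of the entries of $C$,

$$0\ge d^TC(X(w)-x')\ge d^TCd,$$

so $d=0$. A convex combination of solutions belongs to the set associated with the same combination of the vectors $w$. Hence each $X_i$ is convex. Since $X_i\ge0$, its square is convex too, and both Jensen's inequality and (18) apply.

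Assume next that $C_{12}>0$. Put $\chi=X_1^2$ and define, in terms of directional derivatives,

$$\Delta(w)=\chi'(w;e_2)+\chi'(w;-e_2).$$

This quantity vanishes where (19) is strictly complementary, and also where $X_1=0$.

For an index set $J$ and $j\notin J$, let $\Gamma(J,j)$ be the set of $w$ for which $x_J>0$, $x_j=v_j=0$, and $v_i>0$ for all remaining $i$. It is a nonempty relatively open subset of the hyperplane

$$w_j=\beta^Tw_J,\qquad\beta=C_{JJ}^{-1}C_{Jj}.$$

Near a point of $\Gamma(J,j)$, the solution of (19) is given by

$$x_j=\frac{(w_j-\beta^Tw_J)_+}{C_{jj}-C_{jJ}\beta},\qquad x_J=C_{JJ}^{-1}w_J-\beta x_j, \tag{20}$$

where the denominator is positive. Thus $\Delta(a)<0$ for every $a\in\Gamma(\{1\},2)$.

We also need the sign of $\Delta(-a)$. The points with two or more indices satisfying $x_i=v_i=0$ lie in finitely many subspaces of codimension at least two. We can therefore choose $a\in\Gamma(\{1\},2)$ so that $-a$ is either strictly complementary or belongs to a set $\Gamma(J,j)$ spanning the same hyperplane, $w_2=(C_{12}/C_{11})w_1$.

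In the latter case, $X_1(-a)>0$ forces $1\in J$, $j=2$ and $\beta_1=C_{12}/C_{11}>0$. Then (20) gives $\Delta(-a)<0$. In all other cases $\Delta(-a)=0$.

Let $\zeta_1,\zeta_2$ be independent standard normal variables. Homogeneity and dominated convergence give, as $\varepsilon\downarrow0$,

$$E\chi(\zeta_1a+\varepsilon\zeta_2e_2)-E\chi(\zeta_1a)=\frac{\varepsilon}{2\pi}\,[\Delta(a)+\Delta(-a)]+o(\varepsilon).$$

This is negative for small $\varepsilon$. The strict inequality persists when a sufficiently small multiple of the identity is added to both covariance matrices. We obtain

**THEOREM 4** *Let C1–C3 hold. Let the constraints be $x\ge0$, all weakly active, and let $B$ have rank $n$. Then $(M_1)_{ii}\le(M_2)_{ii}$ holds for every $i$ and every pair $\Sigma_1\preceq\Sigma_2$ if and only if $C_{ij}\le0$ for all $i\ne j$. In that case the limiting quantiles of each coordinate are ordered in the same way at all levels $\alpha\ge1/2$.*

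## 6. DISCUSSION

The results bear on the choice between the parametric approach and the sample average approximation. Given $\Sigma_1\preceq\Sigma_2$, let each observation consist of independent vectors $\xi'\sim N(y,\Sigma_1)$ and $\xi''\sim N(0,\Sigma_2-\Sigma_1)$. In the examples of Sections 3 and 4, define the random cost by replacing $y$ with $\xi'+\xi''$. The maximum likelihood estimate is the sample mean of $\xi'$, while the sample average approximation substitutes the sample mean of $\xi'+\xi''$. The reversals found for $\Sigma_1\preceq\Sigma_2$ thus occur between these two methods in a correctly specified normal model. In particular, the full stochastic dominance of Elmachtoub et al. (2023) does not extend to programs with two weakly active constraints.

Its upper half does extend. For fixed constraints and under the usual regularity conditions (Shapiro 1989, King and Rockafellar 1993), the limiting regret of the sample average approximation is given by (17), with $Bz$ replaced by a centered normal vector with covariance $\Omega=\operatorname{Cov}\nabla_xf(x(\eta),\xi)$. In a regular model with information matrix $\mathcal I$, the Cramér–Rao inequality gives $B\mathcal I^{-1}B^T\preceq\Omega$. The singular version of (18) then shows that the parametric approach is at least as good at every quantile from the median upward, whatever the value of $k$.

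All comparisons above concern the limit laws of solutions built from asymptotically normal estimates. Convergence of the finite-sample moments requires uniform integrability in addition. We have not determined the best constant for squared error alone when arbitrary drift is allowed. For $\Sigma_1\preceq\Sigma_2$, it lies between the two constants of Theorem 1.
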